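# Belief-based Opponent Shaping Tolerates Any Weight but Only One Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Influencing what others believe requires weighing immediate gains against the information an action reveals. Differentiable Belief-based Opponent Shaping (D-BOS) does this by adding to the policy gradient a correction with a hand-tuned weight $\lambda$ and horizon $k$. We ask which of the two has to be right when the critic and the Theory-of-Mind model are exact. We consider observers who give logit responses with precision $\beta$. For $k=1$, we prove that training never loses more than $o(1)$ payoff over unbounded time, provided $\lambda$ is bounded, $\lambda\beta\to\infty$, and the parameters stay in a compact set. This holds in every finite game, for every smooth policy class and almost every choice of observer payoffs. The threshold $\lambda\beta\to\infty$ is sharp. At a nondegenerate optimum, the leading cost of a mistuned weight is proportional to $(\log\lambda+1/\lambda-1)/\beta$. In contrast, every horizon $k\ge2$ has a bias that no weight repairs, and can reduce the odds of winning by a factor arbitrarily close to $k$.

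## 1 Introduction

People can protect a reputation without knowing exactly what it is worth. It is often enough to notice when suspicion is about to turn into action, and to stop there. A learning agent in a hidden-role game faces a similar calibration problem.

Sane, Sivachandran and Paleja [1] introduced D-BOS, which differentiates a belief critic through the last $k$ Bayesian updates of the observers and adds the result to the policy gradient with weight $\lambda$. They bound the gradient error caused by an inaccurate observer model. That bound compares two D-BOS gradients, so it leaves open whether even the error-free update improves the agent's payoff.

We ask: **with all estimation error removed, for which $\lambda$ and $k$ does D-BOS preserve payoff?** The chain rule certifies only $\lambda=k=1$. We find that the two parameters behave very differently against nearly rational observers.

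We prove four results:

- **The expected update.** An action's effect on a later response is counted between $1$ and $k$ times, depending on the delay (Proposition 1).
- **Any weight suffices.** For $k=1$ and $\lambda\beta\to\infty$, the payoff is almost monotone for all time and settles near a stationary value (Theorem 1).
- **The cost of mistuning.** Near an optimum, the loss depends on $\lambda$ through one function common to all games (Theorem 2).
- **No other horizon suffices.** A single two-round game defeats every $k\ge2$ at every weight. It also shows that $\lambda\beta\to\infty$ is necessary (Theorem 3).

## 2 Related Work

Our question connects opponent shaping, information design, and the analysis of biased gradient methods.

**Opponent Shaping.** LOLA [2] differentiates through an opponent's learning step, and SOS [3] adapts the weight of the shaping term to obtain local convergence. Stackelberg gradient dynamics [4] use the leader's exact total derivative, which corresponds to $\lambda=1$. In performative prediction, ignoring the response term corresponds to $\lambda=0$ and can be far from optimal [5]. We know of no earlier guarantee that every positive weight asymptotically preserves payoff.

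**Information Design.** Optimizing a policy against observers who interpret it correctly is the commitment problem of Bayesian persuasion [6]. Feng, Ho and Tang [7] study optimal and robust schemes for a logit receiver. Lin et al. [8] derive an unbiased signaling gradient and enforce obedience through separate constraints. In our analysis, the shaping term itself produces the multipliers of the obedience constraints.

**Biased Gradients and Penalties.** The closest general result is by Bolte, Le, Moulines and Pauwels [9], who allow small errors in the subgradients of a fixed Lipschitz objective. Here the error does not tend to zero, and the objective becomes discontinuous as $\beta\to\infty$. We borrow the use of Sard's theorem with a Lyapunov function from [10], and the stratified chain rule along curves from [11]. Lemma 4 is a variant of the Morse–Sard theorem for finite selections [12]. Theorem 2 uses the viewpoint of exponential penalty methods [13].

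## 3 Preliminaries

A finite hidden-role game lasts $T$ rounds. The agent has a private role $z$ and a policy $\pi_\theta$, with $\theta\in\mathbb R^d$. In round $\tau$ it acts publicly, and each observer $j$ updates
$$b^j_\tau=\operatorname{softmax}(\ell^j_\tau+\log b^j_{\tau-1}).$$
Here $\ell^j_\tau$ lists the role-conditioned log-likelihoods of the action, and is determined by $\theta$ and the public history. The observers then respond, and chance may move. The agent's payoff is any function of its role and the completed play. We assume that action probabilities and beliefs are $C^\infty$ in $\theta$, as they are for a softmax network with smooth activations.

### 3.1 Observers

A *node* $i$ is an observer together with a public history at which it responds. It has a round $\tau(i)$, a belief $b_i(\theta)$, and a payoff table $w_i(z,r)$ over finitely many responses $r$. Its scores and logit response are
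$$q_{ir}(\theta)=\sum_z b_i^z(\theta)w_i(z,r),\qquad \sigma_i^\beta(\theta)=\operatorname{softmax}(\beta q_i(\theta)).$$

Call $y=(y_{ir})$ *normal at $\theta$* if $\sum_r y_{ir}=0$ for every $i$ and $y$ is supported on best responses, meaning maximizers of $q_i(\theta)$. Write $y\cdot\nabla q=\sum_{i,r}y_{ir}\nabla q_{ir}$.

**Definition 1 (Regular observers).** The observers are *regular* if, at every $\theta$, the only normal $y$ with $y\cdot\nabla q(\theta)=0$ is $y=0$.

**Lemma 1 (Regularity is generic).** For any game and smooth policy class, the observers are regular for Lebesgue-almost every $(w_i)$.

See Appendix A.1 for the proof.

### 3.2 Direct and Shaping Gradients

Let $U(\theta,\sigma)$ be the agent's expected payoff against a fixed response profile $\sigma=(\sigma_i)$. It is affine in each $\sigma_i$. The actual payoff is $J(\theta)=U(\theta,\sigma^\beta(\theta))$. Put
$$A_{ir}(\theta,\sigma)=\sigma_{ir}\big[U(\theta,r,\sigma_{-i})-U(\theta,\sigma)\big].$$
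Differentiating the softmax gives
$$\nabla J=D+S,\qquad D=\nabla_\theta U,\qquad S=\beta A\cdot\nabla q, \tag{1}$$
with all terms evaluated at $\sigma^\beta(\theta)$. The term $D$ is the ordinary policy gradient.

## 4 Method

We study the expected D-BOS update with an exact critic. Let $V_\tau(z,h,B)$ be the expected payoff just before the responses of round $\tau$, at history $h$, if the observers hold beliefs $B$ and keep updating from there.

Following [1], the window ending at $\tau$ differentiates $V_\tau$ through the dependence of $B$ on $\ell_{\tau-k+1},\dots,\ell_\tau$. The critic and the sampled actions are frozen. Early windows are truncated, which is equivalent to padding the game with idle rounds. The expected update $F$ is $D$ plus $\lambda$ times the expected sum of the window gradients. Normalizing constants are absorbed into $\lambda$.

**Proposition 1 (Expected update).** Let $\nabla^{(s)}q_{ir}$ be the part of $\nabla q_{ir}$ that passes through $\ell_s$. Then
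$$F=D+\lambda\beta\sum_{i,r}A_{ir}\sum_{s\le\tau(i)}\min\{k,\tau(i)-s+1\}\,\nabla^{(s)}q_{ir}. \tag{2}$$
In particular, $F=D+\lambda S$ when $k=1$.

See Appendix A.2 for the proof.

Equation (2) suggests why the two parameters differ. At score gap $g$ from indifference, the shaping force has order $\lambda\beta e^{-\beta g}$. Changing $\lambda$ shifts this barrier by only $(\log\lambda)/\beta$, whereas changing $k$ alters the direction in which it pushes. This picture does not cover interacting observers, or points where the agent is also indifferent and the barrier disappears. The next theorem covers both.

## 5 Theoretical Analysis: Payoff Loss from a Mistuned Weight

In this section $k=1$ and the observers are regular.

### 5.1 Almost Monotone Training

**Definition 2 (Stationary values).** A profile $\sigma$ is *neutral at $\theta$* if $A(\theta,\sigma)=0$. Let $\mathcal D(\theta,\phi)$ be the set of gradients $\nabla_\theta U(\theta,\sigma)$ over neutral profiles that are supported on best responses and satisfy $U(\theta,\sigma)=\phi$. For compact $K\subset\mathbb R^d$, let $\mathcal C_K$ consist of those $\phi$ for which
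$$0\in\operatorname{conv}\mathcal D(\theta,\phi)+y\cdot\nabla q(\theta)$$
for some $\theta\in K$ and some $y$ normal at $\theta$.

This is a Lagrange condition for the commitment problem against fully rational observers. It involves neither $\lambda$ nor $\beta$.

**Theorem 1 (Any weight suffices).** The set $\mathcal C_K$ is compact and has measure zero. For all $\varepsilon,\Lambda>0$ there are $\kappa_0,\eta>0$ with the following property. Suppose that
$$0<\lambda\le\Lambda,\qquad \lambda\beta\ge\kappa_0,$$
and that $\theta(\cdot)$ is a piecewise $C^1$ curve in $K$ with $|\dot\theta-F(\theta)|\le\eta$. Then:

(a) $J(\theta(t'))\ge J(\theta(t))-\varepsilon$ for all $t\le t'$.

(b) If the curve is defined on $[0,\infty)$, its payoff eventually stays within $\varepsilon$ of a single point of $\mathcal C_K$.

See Appendix A.3 for the proof.

### 5.2 The Loss Near an Optimum

Fix a pure response profile $\rho$ and put $f=U(\cdot,\rho)$. For a deviation $e=(i,r)$ with $r\ne\rho_i$, define the observer's margin and the agent's loss by
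$$g_e=q_{i\rho_i}-q_{ir},\qquad \delta_e=f-U(\cdot,r,\rho_{-i}).$$
Consider maximizing $f$ subject to all $g_e\ge0$. A feasible $\theta^*$ with active constraints $E$ is a *nondegenerate optimum* if:

- there are $y_e>0$ such that $\mathcal L=f+\sum_{e\in E}y_eg_e$ is critical at $\theta^*$;
- $\nabla^2\mathcal L(\theta^*)$ is negative definite on the vectors orthogonal to all $\nabla g_e(\theta^*)$, $e\in E$;
- $\delta_e(\theta^*)>0$ for $e\in E$.

**Theorem 2 (Cost of mistuning).** Fix a nondegenerate optimum and any $\lambda>0$. For large $\beta$, the flow $\dot\theta=F$ has an exponentially stable rest point $\theta_{\lambda,\beta}\to\theta^*$, and
$$J(\theta_{\lambda,\beta})=f(\theta^*)-\frac1\beta\sum_{e\in E}y_e\Big[\log\frac{\lambda\beta\,\delta_e(\theta^*)}{y_e}+\frac1\lambda\Big]+O\Big(\frac{\log^2\beta}{\beta^2}\Big).$$
The point $\theta_{1,\beta}$ is a strict local maximizer of $J$. With $Y=\sum_{e\in E}y_e$,
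$$J(\theta_{1,\beta})-J(\theta_{\lambda,\beta})=\frac Y\beta\Big(\log\lambda+\frac1\lambda-1\Big)+O\Big(\frac{\log^2\beta}{\beta^2}\Big).$$

See Appendix A.4 for the proof.

### 5.3 Implications

**A large gradient bias can be harmless.** At a rest point, $\nabla J=(1-1/\lambda)D$. If $\lambda\ne1$ and a constraint is active in Theorem 2, this gradient stays bounded away from zero while the payoff loss vanishes.

**Overweighting is cheaper.** To leading order, a weight ten times too small costs about $6.7\,Y/\beta$. A weight ten times too large costs about $1.4\,Y/\beta$.

**Sampled updates are covered.** Let $\theta_{n+1}=\theta_n+\alpha_n(F(\theta_n)+\xi_n)$, with martingale-difference noise of bounded variance, $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Suppose the iterates stay in a compact subset of the interior of $K$. The tails $M_n=\sum_{l\ge n}\alpha_l\xi_l$ vanish almost surely, and $\theta_n+M_n$ has increments $\alpha_nF(\theta_n)$. Its linear interpolation therefore satisfies the hypothesis of Theorem 1 from some time onward.

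## 6 Test Game and Results

We now solve a small sabotage game with $T\ge2$ rounds.

**Environment.** The agent is loyal or a spy with equal probability. As in Avalon, a loyal agent must always pass. The spy passes in round $1$ with probability $x_1$ and in round $T$ with probability $x_2$, and otherwise sabotages. The rounds in between are idle.

Sabotage ends the game. Early sabotage loses, and late sabotage wins with probability $v\in(0,1)$. After two passes, one observer trusts or accuses, and the spy wins if trusted. The loyal role earns zero, and we scale payoffs so that $J$ is the spy's win probability.

**Observer.** After two passes, the odds that the agent is a spy are $p=x_1x_2$. Fix a tolerance $\bar p\in(0,1)$. Accusing scores $0$ and trusting scores $\bar p/(1+\bar p)-p/(1+p)$. Write $\sigma(p)$ for the logit probability of trust.

**Policy.** We use $x_l=\sin^2(\theta_l/2)$. The observer is regular because $\nabla p\ne0$ when $0<p<1$. The payoff is
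$$J=vx_1(1-x_2)+p\sigma(p)=vx_1+p(\sigma(p)-v). \tag{3}$$
As $\beta\to\infty$, its maximum tends to $J^*=v+\bar p(1-v)$.

**Theorem 3 (Horizon bias and the weight threshold).** Let $m=\min\{k,T\}$, and let $\dot\theta=F$ start with $0<x_1,x_2<1$. Below, $o(1)$ refers to $\beta\to\infty$.

(a) Fix a start with $p<\bar p$, and let $\lambda$ be bounded with $\lambda\beta\to\infty$. If $k=1$, every limit point of $J(\theta(t))$ is $J^*+o(1)$. If $v/(1-v)<(m-1)\bar p$, every limit point is $\bar p+o(1)$.

(b) If $k\ge2$, then uniformly over all $\lambda\ge0$ and all starts,
$$\limsup_{t\to\infty}\frac1t\int_0^tJ\le\max\Big\{\bar p,\frac{mv}{m-1}\Big\}+o(1).$$

(c) If $k=1$ and $0\le\lambda\beta\le\kappa$ for a fixed $\kappa$, then from every start,
$$\limsup_{t\to\infty}J\le J^*-\frac{4\bar p(1-v)}{4+\kappa}+o(1).$$

See Appendix A.5 for the proof.

**No weight repairs a longer horizon.** Take $T=2$, $\bar p=1/2$ and $v=1/4$. As $\beta\to\infty$, horizon $1$ attains the optimum $5/8$ with any fixed $\lambda>0$. Every $k\ge2$ averages at most $1/2$, however $\lambda$ is tuned.

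**The loss can grow with the horizon.** Take $T=k$ and let $v/(1-v)$ increase to $(k-1)\bar p$. The optimal odds $J^*/(1-J^*)$ tend to $k\bar p/(1-\bar p)$. By (a), training divides these odds by nearly $k$, even from a nearly optimal start. For example, with $T=5$, $\bar p=0.3$ and $v=0.5$, horizon $1$ ends at $0.65$ and horizon $5$ ends at $0.30$.

**The threshold is sharp.** Applying (c) to a nearly optimal start shows that Theorem 1(a) fails when $\beta\to\infty$ with $\lambda\beta$ bounded.

## 7 Discussion and Limitations

**Idealizations.** We replace PPO by its underlying policy gradient and omit the belief floor, clipping and role masking used in [1]. Our observers give logit responses, while [1] motivates D-BOS with a response linear in the belief. A longer window may still help an inaccurate critic, and we do not claim to explain the experiments in [1].

**Scope of the guarantee.** Theorem 1 does not assert global optimality, and its constant $\kappa_0$ is not explicit. Lemma 1 perturbs each node's payoff table separately. If nodes must share a table, regularity has to be checked directly.

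**Future directions.** Two open questions are a global rate in Theorem 1 and the tradeoff between the bias in (2) and critic error.

## 8 Conclusion

Against nearly rational observers, one-step belief shaping preserves payoff for every bounded weight much larger than $1/\beta$. Longer windows count early evidence more often than late evidence. The resulting loss can persist with an exact critic, exact Theory of Mind, and any choice of weight.

## A Technical Appendices

### A.1 Proof of Lemma 1: Regularity is generic

Add a constant $\xi_{ir}$ to each $w_i(\cdot,r)$, which adds $\xi_{ir}$ to $q_{ir}$. Fix nonempty response sets $R_i$ and elements $r_i\in R_i$. Let
$$Q=(q_{ir}-q_{ir_i})_{i,\ r\in R_i\setminus\{r_i\}}.$$
The responses within every $R_i$ tie exactly when $Q(\theta)=(\xi_{ir_i}-\xi_{ir})$. By Sard's theorem, the right side is a regular value of $Q$ for almost every $\xi$. The component gradients of $Q$ are then independent at every such tie.

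There are finitely many choices of $(R_i)$, so almost every shift of any $w$ is regular. Fubini's theorem finishes the proof. ∎

### A.2 Proof of Proposition 1: Expected update

The critic $V_\tau$ depends on beliefs only through the responses at subsequent nodes $i$, which have $\tau(i)\ge\tau$. For the observer at such a node,
$$b_i=\operatorname{softmax}\Big(\log b_\tau+\sum_{\tau<s\le\tau(i)}\ell_s\Big).$$
Differentiating $q_i$ through $b_\tau$ and then through $\ell_s$, for $s\le\tau$, therefore gives $\nabla^{(s)}q_i$.

The probability of reaching a role and history before the responses of round $\tau$ does not depend on these $\sigma_i$. Hence the expected derivative of $V_\tau$ in $\sigma_i$ equals that of $U$. The expected window gradient is thus
$$\beta\sum_{i:\,\tau(i)\ge\tau}\ \sum_r A_{ir}\sum_{\tau-k<s\le\tau}\nabla^{(s)}q_{ir}.$$
A pair $(i,s)$ appears exactly when $s\le\tau\le\min\{\tau(i),s+k-1\}$. Summing over $\tau$ gives (2). ∎

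### A.3 Proof of Theorem 1: Any weight suffices

We first show that payoff can fall only near neutral profiles, and that neutral values are too sparse to allow a sudden fall. We then rule out slow falls by passing to a limit curve. Constants $c,C>0$ depend only on the game, the policy class, $K$ and $\Lambda$.

#### A.3.1 Energy estimates

**Lemma 2.** Along any piecewise $C^1$ curve in $K$ with $|\dot\theta-F|\le1$,
$$|\dot\theta|^2\le2\lambda\dot J+C,\qquad \lambda\beta|A|\le C(1+|\dot\theta|). \tag{4}$$

*Proof.* By (1), $F=\lambda\nabla J+(1-\lambda)D$, and $D$ is bounded on $K$ uniformly in $\beta$. Pairing with $\dot\theta$ gives $|\dot\theta|^2\le\lambda\dot J+C|\dot\theta|$, which implies the first bound.

There is $c>0$ such that
$$|y\cdot\nabla q(\theta)|\ge c|y| \tag{5}$$
whenever $\theta\in K$, $y$ sums to zero at each node, and $y$ is supported on responses within $c$ of the best score. Otherwise a limit of unit counterexamples would contradict regularity.

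The vector $\lambda\beta A$ sums to zero at each node. Its entries outside the allowed support are at most $C\Lambda\beta e^{-c\beta}$ in absolute value, which is bounded in $\beta$. Move these entries onto a best response at the same node and apply (5). This gives $\lambda\beta|A|\le C(1+|\lambda S|)\le C(1+|\dot\theta|)$. ∎

#### A.3.2 Neutral values

We use two results from semialgebraic geometry.

- **Quantitative Sard theorem [14].** Let $h$ be a polynomial on a ball of radius $R$. The image of $\{|\nabla h|\le\varrho\}$ is covered by a number of intervals of length $R\varrho$ that depends only on the dimension and the degree.
- **Cell decomposition [15, Chapter 7].** A semialgebraic subset of $\mathbb R^{a+b}$ is a finite union of $C^1$ cells. Each cell is an embedded submanifold and projects submersively onto a $C^1$ cell of $\mathbb R^a$.

Call $U(\theta,\sigma)$ a *neutral value at $\theta$* if $\sigma$ is neutral there.

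**Lemma 3.**

(a) For $\theta_0\in K$ and $\varrho\ge0$, the neutral values at points of $K$ within distance $\varrho$ of $\theta_0$ have measure at most $C\varrho$.

(b) Let $\theta(t)$ and $\phi(t)$ be differentiable almost everywhere. For almost every $t$, every $\sigma$ that is neutral at $\theta(t)$ with value $\phi(t)$ satisfies
$$\dot\phi(t)=\langle\nabla_\theta U(\theta(t),\sigma),\dot\theta(t)\rangle.$$

*Proof.* Write $U(\theta,\sigma)=\langle P(\theta),\Phi(\sigma)\rangle$. Here $P(\theta)$ lists the payoffs against pure profiles, and the polynomial map $\Phi$ gives their product probabilities. A profile lies in the relative interior of exactly one face of the product of response simplices. It is neutral exactly when it is a critical point of $U(\theta,\cdot)$ on that face.

(a) Suppose $\sigma$ is neutral at $\theta$ and $|\theta-\theta_0|\le\varrho$. The polynomial $U(\theta_0,\cdot)$ then has gradient at most $C\varrho$ along the face at $\sigma$. Its value there is within $C\varrho$ of $U(\theta,\sigma)$. Apply the quantitative Sard theorem on each of the finitely many faces.

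(b) For each face, consider the triples $(P,\phi,\sigma)$ such that $\sigma$ is a relative-interior critical point of $\langle P,\Phi(\cdot)\rangle$ with value $\phi$. Here $P$ is a free variable, so this set is semialgebraic. Decompose it into cells. On each cell $M$, criticality gives
$$d\phi=\langle dP,\Phi(\sigma)\rangle.$$
Let $M'$ be the projection of $M$ to the coordinates $(P,\phi)$. Since the projection is a submersion, the identity holds on the whole tangent space of $M'$ at $(P,\phi)$, for every $\sigma$ with $(P,\phi,\sigma)\in M$.

Among the times when $(P(\theta(t)),\phi(t))\in M'$, only countably many are isolated. At any other such time the derivative, if it exists, is tangent to $M'$. There are finitely many cells, so (b) follows. ∎

**Lemma 4.** The set $\mathcal C_K$ is compact and has measure zero.

*Proof.* By Carathéodory's theorem, Definition 2 needs only $d+1$ profiles $\sigma^0,\dots,\sigma^d$, with convex weights $\alpha_l$. By (5), $y$ is bounded. All the defining conditions are closed, so $\mathcal C_K$ is compact.

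Fix the faces of the $\sigma^l$ and the best-response sets. There are finitely many choices. Consider the smooth function
$$G=\sum_l\alpha_lU(\theta,\sigma^l)+\sum_{i,r}y_{ir}q_{ir}(\theta).$$
Here $\theta$ ranges over $\mathbb R^d$, each $\sigma^l$ over the affine hull of its face, $\alpha$ over $\sum_l\alpha_l=1$, and $y$ over the vectors that sum to zero at each node and are supported on the fixed sets.

A witness for $\phi\in\mathcal C_K$ is a critical point of $G$ with value $\phi$. The derivative in $\theta$ vanishes by definition, and those in $\sigma^l$ vanish by neutrality. The derivative in $\alpha$ vanishes because the values agree, and that in $y$ because the scores tie. Sard's theorem completes the proof. ∎

#### A.3.3 Limits of training curves

Call a sequence of piecewise $C^1$ curves $\theta_n$ in $K$ *admissible* if its parameters satisfy $0<\lambda_n\le\Lambda$ and $\lambda_n\beta_n\to\infty$, and $\sup|\dot\theta_n-F_n|\to0$. Note that $\beta_n\to\infty$. We write $J_n(t)$, $A_n(t)$, $D_n(t)$ and $\sigma_n(t)$ for the quantities along the $n$th curve.

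**Lemma 5 (No sudden fall).** For an admissible sequence and times $s_n\le t_n$,
$$\limsup_n\,[J_n(s_n)-J_n(t_n)]\le C\limsup_n\operatorname{diam}\theta_n([s_n,t_n]).$$

*Proof.* Let $\varrho$ be the upper limit of the diameters. Pass to a subsequence that attains the left side and along which $\theta_n(s_n)\to\theta_0$, $J_n(s_n)\to a$ and $J_n(t_n)\to a'$. We may assume $a'<a$.

Fix $\phi\in(a',a)$. At the first time after $s_n$ when $J_n=\phi$, the left derivative of $J_n$ is nonpositive. By (4), $|A_n|\le C/(\lambda_n\beta_n)$ at that time. Taking a limit point shows that $\phi$ is a neutral value at a point within $\varrho$ of $\theta_0$. This holds for every $\phi\in(a',a)$, so Lemma 3(a) gives $a-a'\le C\varrho$. ∎

**Lemma 6 (Failure to rise implies stationarity).** Let an admissible sequence be defined on $[0,t_0]$, with $t_0>0$. If $J_n(0)\to\phi_0$ and $\limsup_nJ_n(t)\le\phi_0$ for all $t$, then $\phi_0\in\mathcal C_K$.

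*Proof.* We pass to subsequences freely.

*Convergence of the curves.* The payoffs are bounded, so integrating (4) bounds both $\dot\theta_n$ and $y_n=\lambda_n\beta_nA_n$ in $L^2$. We may assume that $\theta_n\to\theta$ uniformly, with $\theta$ absolutely continuous, and that $A_n\to0$ almost everywhere. We may also assume that $\dot\theta_n$, $y_n$ and $D_n$ converge weakly in $L^2$ to $\dot\theta$, $y$ and $\bar D$. Then
$$\dot\theta=\bar D+y\cdot\nabla q(\theta). \tag{6}$$

*Convergence of the payoffs.* Put $L(t)=C\int_0^t|\dot\theta|$, with $C$ from Lemma 5. For $s\le t$, that lemma gives
$$\limsup_n[J_n(s)-J_n(t)]\le L(t)-L(s). \tag{7}$$
Arrange that $J_n$ converges on a countable dense set containing both endpoints. By (7), its limit plus $L$ is nondecreasing on that set. Extend it to a nondecreasing function $\phi+L$ on $[0,t_0]$. Applying (7) on both sides of a continuity point shows that $J_n\to\phi$ there, and hence almost everywhere. Since $\phi+L$ is monotone and $L$ is absolutely continuous, $\phi$ is differentiable almost everywhere and
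$$\phi(t)\ge\phi_0+\int_0^t\dot\phi. \tag{8}$$

*The direct term.* For almost every $t$, each limit point of $\sigma_n(t)$ is neutral at $\theta(t)$, is supported on best responses, and has value $\phi(t)$. The distance from $D_n(t)$ to the compact set $\mathcal D(\theta(t),\phi(t))$ therefore tends to zero. Mazur's lemma gives
$$\bar D(t)\in\operatorname{conv}\mathcal D(\theta(t),\phi(t))\quad\text{almost everywhere}. \tag{9}$$
By Lemma 3(b), $\langle\bar D,\dot\theta\rangle=\dot\phi$ almost everywhere.

*The shaping term.* If $r$ is not a best response at node $i$ and point $\theta(t)$, then $\sigma_{n,ir}(t)$ decays exponentially in $\beta_n$, so $y_{n,ir}(t)\to0$. Thus $y(t)$ is normal at $\theta(t)$ almost everywhere. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. Applying this to tied scores gives $\langle y\cdot\nabla q,\dot\theta\rangle=0$ almost everywhere.

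*Conclusion.* Pairing (6) with $\dot\theta$ now gives $\dot\phi=|\dot\theta|^2$. Since $\phi\le\phi_0$ almost everywhere, (8) forces $\dot\theta=0$ and $\phi=\phi_0$ almost everywhere. Equations (6) and (9) then say that $\phi_0\in\mathcal C_K$. ∎

#### A.3.4 Completing the proof

Suppose (a) fails. Then along some admissible sequence the payoff falls between two values that converge to $a$ and $a'$, with $a'<a$. By Lemma 4, we can choose $a'<\phi_-<\phi_+<a$ with $\phi_+\notin\mathcal C_K$.

During the fall, take the first visit to $\phi_-$ and the last visit to $\phi_+$ before it. After shifting time,
$$J_n(0)=\phi_+,\qquad J_n(t_n)=\phi_-,\qquad J_n\le\phi_+\ \text{on }[0,t_n].$$
If $t_n\to0$ along a subsequence, then (4) and Cauchy–Schwarz give $\operatorname{diam}\theta_n([0,t_n])\to0$, contradicting Lemma 5. Otherwise $t_n\ge t_0>0$ for all large $n$, and Lemma 6 gives $\phi_+\in\mathcal C_K$, again a contradiction. This proves (a).

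For (b), take an admissible sequence on $[0,\infty)$ and let $a_n=\limsup_{t\to\infty}J_n(t)$. Shift time so that $J_n(0)\ge a_n-1/n$ and $J_n\le a_n+1/n$ from then on. By Lemma 6, every limit point of $a_n$ lies in $\mathcal C_K$. So for suitable $\kappa_0$ and $\eta$, the upper limit of the payoff is always within $\varepsilon/3$ of $\mathcal C_K$. Part (a), applied with $\varepsilon/3$, puts the lower limit within $\varepsilon/3$ of the upper limit. ∎

### A.4 Proof of Theorem 2: Cost of mistuning

Put $u_e=e^{-\beta g_e(\theta)}$. The probability of deviation $(i,r)$ is $u_{ir}/(1+\sum_{r'\ne\rho_i}u_{ir'})$. Hence $J=W(\theta,u)$ for a smooth function $W$ that does not depend on $\beta$, with $W(\theta,0)=f$ and $\partial_{u_e}W(\theta,0)=-\delta_e$. Moreover,
$$F=\nabla_\theta W-\lambda\beta\sum_eu_e\,\partial_{u_e}W\,\nabla g_e.$$
Near $\theta^*$, the variables $u_e$ with $e\notin E$ and their derivatives are exponentially small.

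**Existence.** For $e\in E$, treat $\nu_e=\lambda\beta u_e$ as an independent variable near $\nu_e^*=y_e/\delta_e(\theta^*)$. Then
$$F=\nabla f+\sum_{e\in E}\nu_e\delta_e\nabla g_e+O(1/\beta), \tag{10}$$
where the error bound holds in $C^1$ as a function of $(\theta,\nu)$. Rest points are the solutions of $F=0$ together with
$$g_e(\theta)=\beta^{-1}\log(\lambda\beta/\nu_e),\qquad e\in E. \tag{11}$$
This system is within $O(\log\beta/\beta)$ in $C^1$ of the system $\nabla f+\sum_E\nu_e\delta_e\nabla g_e=0$, $g_e=0$, which $(\theta^*,\nu^*)$ solves.

The Jacobian of the limiting system is invertible. Indeed, let $(\xi,\omega)$ lie in its kernel. The second block makes $\xi$ orthogonal to every active $\nabla g_e$. Pairing the first block with $\xi$ gives $\xi^\top\nabla^2\mathcal L\,\xi=0$, so $\xi=0$. Regularity and $\delta_e>0$ then give $\omega=0$. The inverse function theorem yields a solution within $O(\log\beta/\beta)$ of $(\theta^*,\nu^*)$.

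**Payoff.** At this solution $\nu_e\delta_e=y_e+O(\log\beta/\beta)$, so
$$J=f(\theta)-\frac{Y}{\lambda\beta}+O\Big(\frac{\log\beta}{\beta^2}\Big).$$
Since $\nabla\mathcal L(\theta^*)=0$, we also have
$$f(\theta)=f(\theta^*)-\sum_{e\in E}y_eg_e(\theta)+O\Big(\frac{\log^2\beta}{\beta^2}\Big).$$
Substituting (11) gives the first expansion, and subtraction gives the second.

**Stability.** Differentiate (10) using $\nabla\nu_e=-\beta\nu_e\nabla g_e$. For a unit vector $\xi$, put $n_e=\langle\nabla g_e(\theta_{\lambda,\beta}),\xi\rangle$. Then
$$\xi^\top F'\xi=\xi^\top\nabla^2\mathcal L(\theta^*)\xi-\beta\sum_{e\in E}\nu_e\delta_en_e^2+O(|n|)+o(1).$$
Suppose this is nonnegative along a sequence $\beta\to\infty$. Then $n\to0$, and a limit point of $\xi$ is a unit vector orthogonal to the active gradients with $\xi^\top\nabla^2\mathcal L(\theta^*)\xi\ge0$. This contradicts nondegeneracy.

So $F'$ has negative definite symmetric part for large $\beta$, which gives exponential stability. When $\lambda=1$ we have $F=\nabla J$, so the rest point is a strict local maximizer. ∎

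### A.5 Proof of Theorem 3: Horizon bias and the weight threshold

Put
$$\nu=-\lambda p\sigma'(p)=\lambda\beta\,\sigma(1-\sigma)\frac{p}{(1+p)^2}.$$
Proposition 1 gives weight $m$ to the first likelihood and weight $1$ to the last. Since $(dx_l/d\theta_l)^2=x_l(1-x_l)$, the flow is
$$\dot x_1=(1-x_1)(J-mp\nu),\qquad \dot x_2=(1-x_2)\,p\,(\sigma-v-\nu). \tag{12}$$
The open unit square is invariant. Define
$$H=m\log(1-x_2)-\log(1-x_1).$$
The terms containing $\nu$ cancel in $\dot H$, and (3) gives
$$\dot H=mvx_1-(m-1)J=vx_1-(m-1)p(\sigma-v). \tag{13}$$
Note also that $1-x_2\le e^{H/m}$ and $1-x_1\le e^{-H}$.

**Part (a).** Fix a small $\delta>0$, and let $p_+$ solve $\sigma(p_+)=1-\delta$. Then $p_+<\bar p$ and $p_+\to\bar p$. At $p=p_+$ we have $\nu\to\infty$, so both derivatives in (12) are eventually negative there.

On $p\le\bar p-\delta$ we have $\sigma\to1$ and $\nu\to0$ uniformly. For large $\beta$, this gives $\dot x_l\ge cp(1-x_l)$ in that region for $l=1,2$. The trajectory therefore enters the band $\bar p-\delta\le p\le p_+$ in finite time and remains in it. In the band, $p=\bar p+O(\delta)$ and $\sigma=1+O(\delta)$.

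If $m=1$, then $\dot H=vx_1\ge v(\bar p-\delta)$. Hence $H\to\infty$ and $x_1\to1$, and (3) gives $J=J^*+O(\delta)$ eventually.

If $v<(m-1)\bar p(1-v)$ and $\delta$ is small enough, then (13) bounds $\dot H$ above by a negative constant. Hence $x_2\to1$, and $J=\bar p+O(\delta)$ eventually. Letting $\delta\to0$ proves both claims.

**Part (b).** Let $M_\beta=\max_{0\le p\le1}p\sigma(p)$. It does not depend on $\lambda$ and tends to $\bar p$. By (3), $J\le M_\beta+e^{H/m}$.

For $R>0$, put $H_R=\max\{H,-R\}$. Use (13) where $H>-R$ and the preceding bound elsewhere. For almost every $t$,
$$J+\frac{\dot H_R}{m-1}\le\max\Big\{\frac{mv}{m-1},\ M_\beta+e^{-R/m}\Big\}.$$
Average over $[0,t]$ and use $H_R\ge-R$. Letting $t\to\infty$ and then $R\to\infty$ proves (b).

**Part (c).** Here $m=1$ and $\nu\le\kappa(1-\sigma)/4$. Put $\bar\sigma=1-4(1-v)/(4+\kappa)$, so that $\bar\sigma\ge v$. Take $\beta$ large enough that $\sigma(1)<\bar\sigma$.

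For any $\delta>0$, wherever $\sigma\ge\bar\sigma+\delta$ we have $\sigma-v-\nu\ge\delta$. By (3) and (12), $\dot x_l\ge\delta p(1-x_l)$ there for $l=1,2$. The trajectory leaves this region in finite time and cannot return, so $\limsup_t\sigma\le\bar\sigma$.

Finally, $\sigma(p)\le v$ once $p\ge\bar p+o(1)$. Equation (3) therefore gives
$$\limsup_{t\to\infty}J\le v+\bar p(\bar\sigma-v)+o(1)=J^*-\frac{4\bar p(1-v)}{4+\kappa}+o(1).\qquad∎$$
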